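# The Sharp Error Rate of Wavelet Frame Based Image Restoration under White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Choi and Yang bounded the error of the constrained $\ell_1$ wavelet frame model for restoring an $n$-pixel image $f$ from $m$ random noisy entries of $Af$, assuming $\sigma_{\min}(A)\ge\sigma$ and $\|A\|_\infty\le a$. Their bound never falls below a multiple of the noise variance. We show that this floor is absent for Gaussian white noise of variance $\varepsilon^2$ when the tolerance equals the empirical noise level. The worst-case mean square error, over such operators and over images with values in $[0,M]$ and normalized frame norm at most $V$, has the exact order $\sigma^{-2}(a\varepsilon^2V/m)^{2/3}$. Here the grid is dyadic, the B-spline frame is fixed and has comparable weights, $M$, $\varepsilon$ and $a\ge5\sigma$ are fixed, and $M\sqrt n\le V=o(m/\ln^3n)$. At a fixed sampling density, no choice of the tolerance improves the order $(V/m)^{2/3}$, although a thresholding method attains $V/m$ up to logarithms.

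## 1. Introduction

Many imaging devices deliver only part of a degraded and noisy version of a scene. The task is then to recover an image $f$ on a grid $\Omega$ from

$$g[k]=(Af)[k]+\xi[k],\qquad k\in\Lambda\subseteq\Omega,\tag{1.1}$$

where $A$ is a known linear operator and $\xi$ is noise. A standard method is the analysis based model

$$\min_{u\in[0,M]^\Omega}\|\lambda\cdot Wu\|_1\quad\text{subject to}\quad\frac1{|\Lambda|}\sum_{k\in\Lambda}|(Au)[k]-g[k]|^2\le\eta^2,\tag{1.2}$$

in which $W$ is a wavelet frame transform and $\lambda$ is a family of positive weights. We work in the following setting.

1. $\Omega=\{0,\dots,N-1\}^2$ with $N=2^J\ge2$, $n=|\Omega|$, and $f\in[0,M]^\Omega$.
2. $\Lambda$ is a uniformly random $m$-subset of $\Omega$, and $\rho=m/n$.
3. $A$ belongs to the class $\mathcal A(\sigma,a)$ of real $n\times n$ matrices with smallest singular value $\sigma_{\min}(A)\ge\sigma>0$ and largest absolute row sum $\|A\|_\infty\le a$.
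4. The $\xi[k]$ are independent $N(0,\varepsilon^2)$ variables, independent of $\Lambda$, with $\varepsilon>0$. We put $\eta_\Lambda^2=m^{-1}\sum_{k\in\Lambda}\xi[k]^2$.

Apart from the dyadic size, the first three items are the setting of Cai, Choi and Yang [3], which extends the inpainting analysis of [4]; see also [2] for total variation. They take $\eta=\eta_\Lambda$ and treat the noise as a fixed vector, naming a realization of white noise as an example. Their regularity hypothesis is

$$\lambda=2^{\beta\Upsilon},\qquad \Upsilon\text{ has values in }\{1,\dots,J\},\qquad\|\lambda\cdot Wf\|_1\le C_fN,\tag{1.3}$$

with $-1<\beta<1$. Put $s=\min\{1+\beta,1\}$. Then [3, Theorem 2.8] states that, with probability at least $1-1/n$, a solution $u$ satisfies

$$\frac1n\|u-f\|_2^2\le C\rho^{-1/2}n^{-s/4}(\ln n)^{3/2}+\frac{16}{3}\sigma^{-2}\eta^2.\tag{1.4}$$

Our goal is to find out how far (1.4) can be improved for white noise. For fixed $\rho$ and $\varepsilon$, the answer is

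$$\frac1n\|u-f\|_2^2\le Cn^{-s/3}.\tag{1.5}$$

The noise floor and the logarithm disappear, and the exponent increases. For $a\ge5\sigma$, we construct an operator and an image for which the reverse inequality holds, with another constant, simultaneously for all tolerances $\eta$. For $\eta=\eta_\Lambda$, the example also gives the sharp dependence on $\rho$, $\varepsilon$, $a$ and $\sigma$.

The exponent $s/3$ is a limitation of the model, since another method attains $s/2$, up to logarithms, on the whole class $\mathcal A(\sigma,a)$. The cause is that a bound on the rows of $A$ permits some very long columns. Through these columns the model fits part of the noise cheaply, and it spends the resulting slack in the constraint on erasing true features. Accordingly, under the additional assumption $\sigma_{\max}(A)\le an^\nu$, the best exponent is $\max\{s/3,\,s/2-\nu\}$.

In the literature, the case $A=I$, $\Lambda=\Omega$ is well understood for total variation: images of variation $V$ can be denoised with error $V/n$ up to logarithms, and this is minimax [8, 12]. Lower bounds valid for every tuning parameter are known for the Lasso [5, 10]. The closest is that of Pathak and Ma [10, Theorem 3], who exploit columns of unequal length and whose bound for $\ell_1$ balls already exhibits the power $2/3$. Their matrices are diagonal with $\|A\|_\infty/\sigma_{\min}(A)\to\infty$, which the hypotheses of [3] exclude. We show that the loss persists under those hypotheses, for a redundant frame penalty with a box constraint and missing data, and we prove a matching upper bound. Our comparison method adapts their thresholded least squares estimator.

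The upper bound draws on two known ideas. One is that the convex hull of mostly short vectors is small [1], and that small convex hulls improve Lasso bounds [15]. We implement it with Šidák's inequality, as in the volume estimates of [6]. The other is that nearly interpolating estimators enjoy fast rates [14]. We implement it by applying the quantization count of [3, 4] at all dyadic amplitudes.

Section 2 states the results, Section 3 contains the longer proofs, and Section 4 concludes.

## 2. Approximation error under white noise

### 2.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_S$ and $\langle\cdot,\cdot\rangle_S$ for the norm and inner product restricted to $S\subseteq\Omega$. The total variation $\|\nabla u\|_1$ is the sum of $|u[k]-u[k']|$ over horizontally or vertically adjacent pairs of pixels.

As in [3], $W$ is the undecimated tensor product B-spline framelet transform of order $r$ from [11], with $L$ levels and periodic boundary conditions. The sum $\|\lambda\cdot Wu\|_1$ runs over the high-pass coefficients. Since (1.2) is unchanged when the weights are rescaled, we use the seminorm

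$$R(u)=\|\lambda\cdot Wu\|_1/\lambda_{\min}.$$

Hypothesis (1.3) gives $R(f)\le C_fn^{1-s/2}$. By [3, Lemma 2.6], there is $C_0\ge1$, depending only on $r$, such that

$$\|\nabla u\|_1\le C_0\|Wu\|_1\le C_0R(u).\tag{2.1}$$

**Lemma 2.1.** *Suppose that $\lambda_{\max}\le K\lambda_{\min}$. There is $C_1\ge1$, depending only on $r,L,K$, such that for every $u\in[0,M]^\Omega$ and every square $Q\subseteq\Omega$ of side $\ell$,*

$$R(u)\le C_1\|u\|_1,\qquad R(1_Q)\le C_1\ell,\qquad R(u1_Q)+R(u1_{\Omega\setminus Q})\le R(u)+C_1M\ell.$$

*Proof.* $R(u)$ is a sum of terms $|\langle\varphi,u\rangle|$ with weights in $[1,K]$. The vectors $\varphi$ are periodic translates of finitely many fixed filters, each with finite support and zero sum. Each pixel lies in $O(1)$ supports, which gives the first bound. Only $O(\ell)$ supports meet both $Q$ and its complement. Every other $\varphi$ satisfies $\langle\varphi,1_Q\rangle=0$ and $|\langle\varphi,u1_Q\rangle|+|\langle\varphi,u1_{\Omega\setminus Q}\rangle|=|\langle\varphi,u\rangle|$. ∎

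We also use the orthonormal Haar basis $\mathcal H_1\cup\dots\cup\mathcal H_J$. The set $\mathcal H_j$ has three vectors with values $\pm2^{-j}$ on each dyadic square of side $2^j$. We add the constant vector $1/N$ to $\mathcal H_J$. Then

$$\sum_{\psi\in\mathcal H_j}|\langle h,\psi\rangle|\le\tfrac32\|\nabla h\|_1+N\|h\|_\infty,\qquad\sum_{\psi\in\mathcal H_j}\langle h,\psi\rangle^2\le4^{1-j}\|h\|_1^2.\tag{2.2}$$

For the first bound, pair the pixels where a nonconstant $\psi$ has opposite signs by a horizontal or vertical shift of length $2^{j-1}$. Each edge lies between at most $2^{j-1}$ pairs, so $|\langle h,\psi\rangle|$ is at most half the variation of $h$ in the supporting square. The second bound follows from $|\langle h,\psi\rangle|\le2^{-j}\|h1_{\operatorname{supp}\psi}\|_1$.

### 2.2. Error estimate for the model (1.2)

Our upper bound allows any number of levels and any positive weights. It is proved in Section 3.1.

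**Theorem 2.2.** *Let $A\in\mathcal A(\sigma,a)$ and $R(f)\le V$, where $V\ge MN$. With probability at least $1-1/n$, for every $\eta\ge\eta_\Lambda$, every solution $u$ of (1.2) satisfies*

$$\frac{\|u-f\|^2}{n}\le\frac C{\sigma^2}\left[\min\left\{\Big(\frac{a\varepsilon^2V}{m}\Big)^{2/3},\ \frac{\sigma_{\max}(A)\,\varepsilon V(\ln n)^{3/2}}{m}\right\}+\frac{(a^2MV+\varepsilon^2)\ln n}{m}+\eta^2-\eta_\Lambda^2\right],$$

*where $C$ depends only on $r$.*

Taking $V=\max\{C_f,M\}\,n^{1-s/2}$ and $\eta=\eta_\Lambda$ gives (1.5).

**Remark 2.3.** One need not know $\eta_\Lambda$. Let $m\ge N$ and $\eta=\varepsilon(1+\sqrt{2\ln n/m})$. By Gaussian concentration, $0\le\eta^2-\eta_\Lambda^2\le C\varepsilon^2\sqrt{\ln n/m}$ with probability $1-O(1/n)$. For fixed $M$ and $\varepsilon$, this is of smaller order than $(V/m)^{2/3}\ge M^{2/3}m^{-1/3}$.

### 2.3. Sharpness of the estimate

The next theorem is our main result. The parameter $q$ measures the length of the longest columns of the operator. The proof is in Section 3.2.

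**Theorem 2.4.** *Fix $r,L,K,M,\varepsilon$ and $a\ge5\sigma>0$. Let $m$, $V$ and a power of two $q$ depend on $N$ in such a way that*

$$N=O(V),\qquad\rho q^2\to\infty,\qquad q\le q_*:=\Big(\frac{\varepsilon n}{aV\sqrt\rho}\Big)^{1/3}.$$

*For all large $N$, there exist $A\in\mathcal A(\sigma,a)$ with $\sigma_{\max}(A)\le aq$ and $f\in\{0,M\}^\Omega$ such that $R(f)\le V$ for all weights with $\lambda_{\max}\le K\lambda_{\min}$. With probability at least $1-1/n$, the following hold for all these weights simultaneously.*

1. *For every $\eta\ge\eta_\Lambda$, every solution of (1.2) satisfies*
$$\frac1n\|u-f\|^2\ge\frac c{\sigma^2}\,\frac q{q_*}\Big(\frac{a\varepsilon^2V}m\Big)^{2/3},$$
*where $c>0$ depends only on $r,L,K$.*

2. *For every $\eta\ge0$, every solution of (1.2) satisfies*
$$\frac1n\|u-f\|^2\ge c'\rho\,\frac q{q_*}\Big(\frac Vm\Big)^{2/3},$$
*where $c'>0$ depends only on $r,L,K,M,\varepsilon,a,\sigma$.*

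Since $\rho q_*^2=(\varepsilon m/(aV))^{2/3}$, we may take $q>q_*/2$ whenever $V=o(m)$. In the range $MN\le V=o(m/\ln^3n)$, the term $(a^2MV+\varepsilon^2)\ln n/m$ in Theorem 2.2 is negligible. There the two theorems show that the worst-case error for $\eta=\eta_\Lambda$ is

$$\sigma^{-2}(a\varepsilon^2V/m)^{2/3}$$

for all large $N$, up to factors depending only on $r,L,K$.

The data themselves allow a smaller error.

**Proposition 2.5.** *Under the assumptions of Theorem 2.2, let $\hat f$ be obtained by soft thresholding the Haar coefficients of $b=\rho^{-1}A^{-1}(g1_\Lambda)$ at the level $\delta=4(aM+\varepsilon)\sqrt{\ln n}/(\rho\sigma)$. With probability at least $1-1/n$,*

$$\frac1n\|\hat f-f\|^2\le\frac{C(aM+\varepsilon)V(\ln n)^{3/2}}{\sigma m},$$

*where $C$ depends only on $r$.*

*Proof.* Let $\chi_k=1_\Lambda[k]$. For a Haar vector $\psi$, put $w=A^{-T}\psi$, so that $\|w\|\le1/\sigma$. Then

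$$\langle b-f,\psi\rangle=\rho^{-1}\sum_kw[k]\big((\chi_k-\rho)(Af)[k]+\chi_k\xi[k]\big).$$

Suppose first that the $\chi_k$ are independent Bernoulli variables of mean $\rho$. The right side is then centered and sub-Gaussian with variance proxy $(aM+\varepsilon)^2/(\rho\sigma)^2$. Its modulus exceeds $\delta$ with probability at most $2n^{-8}$.

Our sampling law is obtained by conditioning on $\sum_k\chi_k=m$. This event has probability at least $1/(n+1)$, because $m$ is the mode. Hence all $n$ coefficient errors are at most $\delta$ with probability at least $1-1/n$. After thresholding, each error is at most $\min\{|\langle f,\psi\rangle|,2\delta\}$. By (2.1) and (2.2),

$$\|\hat f-f\|^2\le2\delta\sum_\psi|\langle f,\psi\rangle|\le C\delta V\ln n.\qquad∎$$

We now return to the hypotheses of [3].

**Corollary 2.6.** *Fix $r,L,M,\varepsilon$, $C_f>0$, $\beta\in(-1,1)$, $a\ge5\sigma$ and $\nu\ge0$, and let $\rho$ stay bounded away from zero. Consider all weights and images satisfying (1.3), and all $A\in\mathcal A(\sigma,a)$ with $\sigma_{\max}(A)\le an^\nu$. The supremum of the exponents $\gamma$ for which the solutions with $\eta=\eta_\Lambda$ satisfy a uniform bound $n^{-1}\|u-f\|^2\le Cn^{-\gamma}$ with probability at least $1-1/n$ equals*

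$$\max\{s/3,\ s/2-\nu\}.$$

*For $\nu>0$, it does not increase if $\eta$ is chosen with knowledge of $f$ and the data.*

*Proof.* Theorem 2.2 shows that the supremum is at least the stated value. For the converse, take $\Upsilon\equiv J$ if $\beta<0$ and $\Upsilon\equiv1$ otherwise. With $V=\frac12C_fn^{1-s/2}$, the condition $R(f)\le V$ implies (1.3), and $q_*\asymp n^{s/6}$. If $\nu>0$, apply Theorem 2.4 with the largest power of two $q\le\min\{n^\nu,q_*\}$.

If $\nu=0$, take $A=\sigma I$. Give $\lfloor V/(C_1M)\rfloor$ pixels independent uniform values in $\{0,M\}$ and set the others to zero. Each of these pixels has a fixed positive Bayes risk, even when $\Lambda=\Omega$. Thus every estimator has expected mean square error at least a constant times $n^{-s/2}$ on some admissible image. The bound in the statement would give an expected error of at most $Cn^{-\gamma}+M^2/n$, so $\gamma\le s/2$. ∎

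Since $\sigma_{\max}(A)\le a\sqrt n$ always holds, $\nu=1/2$ corresponds to the full class of [3]. The three examples listed there (inpainting, Gaussian deblurring and orthonormal wavelet inpainting) have $\sigma_{\max}(A)\le1$. For them, Theorem 2.2 gives the error $O(n^{-s/2}(\ln n)^{3/2})$.

## 3. Technical proofs

Besides Gaussian concentration for Lipschitz functions, we use three classical facts.

* By [7, Theorem 4], the exponential moments of $|S\cap\Lambda|$, for a fixed $S\subseteq\Omega$, are at most those of a binomial variable with parameters $m$ and $|S|/n$. In particular $\mathbb Ee^{-|S\cap\Lambda|}\le e^{-\rho|S|/2}$, and
$$\mathbb P\{|S\cap\Lambda|<\rho|S|/2-x\}\le e^{-x},\qquad\mathbb P\{|S\cap\Lambda|>2\rho|S|\}\le e^{-\rho|S|/3}.\tag{3.1}$$
* Centered jointly Gaussian variables satisfy $\mathbb P\{\max_i|X_i|\le\tau\}\ge\prod_i\mathbb P\{|X_i|\le\tau\}$ [13].
* If $\xi\sim N(0,\varepsilon^2I)$ and $\mathcal K$ is a closed set of positive measure, then $\mathbb E\exp(\operatorname{dist}(\xi,\mathcal K)^2/4\varepsilon^2)\le1/\mathbb P\{\xi\in\mathcal K\}$ [9].

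### 3.1. Proof of Theorem 2.2

The first lemma passes from the sampled entries to all entries.

**Lemma 3.1.** *Let $\|A\|_\infty\le a$ and $U\ge M$. With probability at least $1-1/(3n)$, every $h$ with $\|h\|_\infty\le M$ and $\|\nabla h\|_1\le U$ satisfies*

$$\rho\|Ah\|^2\le C\big(\|Ah\|_\Lambda^2+a^2MU\ln n\big),$$

*where $C$ is an absolute constant.*

*Proof.* For $j\ge1$, put $\delta_j=2^{-j-2}M$ and $t_j=2^{-j}aM$. If $\omega$ is uniform on $[0,1)$, the rounded image $\delta_j\lfloor h/\delta_j+\omega\rfloor$ has expected total variation $\|\nabla h\|_1$. Hence $h$ is within $\delta_j$, in the maximum norm, of the set

$$\mathcal N_j=\{h'\in(\delta_j\mathbb Z)^\Omega:\ \|h'\|_\infty\le M,\ \|\nabla h'\|_1\le U\}.$$

An element of $\mathcal N_j$ is determined by one pixel and by at most $2n$ differences. After division by $\delta_j$, the difference vector is a sum of at most $U/\delta_j$ signed coordinate vectors. Therefore $|\mathcal N_j|\le(2^{j+3}+1)(4n+1)^{U/\delta_j}$, and

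$$x_j:=\ln(3n2^j|\mathcal N_j|)\le C2^j(U/M)\ln n.$$

By (3.1), with probability at least $1-1/(3n)$, all sets $S=\{|Ah'|>3t_j/4\}$ with $j\ge1$ and $h'\in\mathcal N_j$ satisfy $\rho|S|\le2|S\cap\Lambda|+2x_j$. If $h'$ approximates $h$ as above, then $\|Ah-Ah'\|_\infty\le t_j/4$. Consequently,

$$\rho\,\big|\{|Ah|>t_j\}\big|\le2\,\big|\Lambda\cap\{|Ah|>t_j/2\}\big|+2x_j.$$

Multiply by $t_j^2$ and sum over $j$. For $|v|\le aM$ we have

$$\sum_jt_j^21_{\{|v|>t_j\}}\ge\frac{v^2}4,\qquad\sum_jt_j^21_{\{|v|>t_j/2\}}\le\frac{16v^2}3.$$

Since $\sum_jt_j^2x_j\le Ca^2MU\ln n$, the lemma follows. ∎

The second lemma limits the amount of noise that can be fitted.

**Lemma 3.2.** *Let $b_i\in\mathbb R^m$ be finitely many vectors with $\sum_i\|b_i\|^2\le F^2$. Let $\xi\sim N(0,\varepsilon^2I_m)$ and $\tau,x>0$. With probability at least $1-e^{-x}$, every $y=\sum_ic_ib_i$ satisfies*

$$2\langle\xi,y\rangle\le\tfrac12\|y\|^2+2\tau\sum_i|c_i|+16\varepsilon^4F^2/\tau^2+8\varepsilon^2x.$$

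*Proof.* A standard normal variable $X$ satisfies $\mathbb P\{|X|\le1/v\}\ge e^{-2v^2}$ for all $v>0$. For $v^2\le1/2$, this follows from Chebyshev's inequality. For $v^2>1/2$, concavity of $z\mapsto\mathbb P\{|X|\le z\}$ gives the lower bound $1/(2\sqrt2\,v)$, and $2\sqrt2\,v\le1+2v^2\le e^{2v^2}$.

Let $\mathcal K=\{z:|\langle z,b_i\rangle|\le\tau\text{ for all }i\}$. Šidák's inequality gives $\mathbb P\{\xi\in\mathcal K\}\ge\exp(-2\varepsilon^2F^2/\tau^2)$. By the third fact above and Markov's inequality,

$$\operatorname{dist}(\xi,\mathcal K)^2\le8\varepsilon^4F^2/\tau^2+4\varepsilon^2x$$

with probability at least $1-e^{-x}$. Splitting $\xi$ at its nearest point in $\mathcal K$, we obtain

$$2\langle\xi,y\rangle\le2\tau\sum_i|c_i|+2\operatorname{dist}(\xi,\mathcal K)\|y\|\le2\tau\sum_i|c_i|+\tfrac12\|y\|^2+2\operatorname{dist}(\xi,\mathcal K)^2.\qquad∎$$

*Proof of Theorem 2.2.* Since $\eta\ge\eta_\Lambda$, the image $f$ is feasible and $R(u)\le V$. Thus $h=u-f$ satisfies $\|h\|_\infty\le M$ and $\|\nabla h\|_1\le2C_0V$. Expanding the constraint gives

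$$\|Ah\|_\Lambda^2\le2\langle\xi,Ah\rangle_\Lambda+m(\eta^2-\eta_\Lambda^2).\tag{3.2}$$

Condition on $\Lambda$. For $\psi\in\mathcal H_j$, put

$$b_\psi=2^{j/2}(A\psi)|_\Lambda,\qquad c_\psi=2^{-j/2}\langle h,\psi\rangle,$$

so that $(Ah)|_\Lambda=\sum_\psi c_\psi b_\psi$. Apply the first bound in (2.2) to $h$, and the second to each sampled row of $A$. This gives

$$\sum_\psi|c_\psi|\le CV,\qquad\sum_\psi\|b_\psi\|^2\le ma^2\sum_{j\ge1}2^j4^{1-j}=4a^2m.$$

Use Lemma 3.2 with $\tau=(\varepsilon^4a^2m/V)^{1/3}$ and $x=\ln(3n)$. By (3.2), with probability at least $1-1/(3n)$,

$$\frac1m\|Ah\|_\Lambda^2\le C\Big(\frac{a\varepsilon^2V}m\Big)^{2/3}+\frac{C\varepsilon^2\ln n}m+2(\eta^2-\eta_\Lambda^2).\tag{3.3}$$

Next, with probability at least $1-1/(3n)$, all Haar vectors satisfy $|\langle\xi,A\psi\rangle_\Lambda|\le\varepsilon\sigma_{\max}(A)\sqrt{2\ln(6n^2)}$. Since $\sum_\psi|\langle h,\psi\rangle|\le CV\ln n$, inequality (3.2) then gives

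$$\frac1m\|Ah\|_\Lambda^2\le\frac{C\sigma_{\max}(A)\,\varepsilon V(\ln n)^{3/2}}m+\eta^2-\eta_\Lambda^2.\tag{3.4}$$

Finally, Lemma 3.1 with $U=2C_0V$ yields

$$\frac{\sigma^2\|h\|^2}{n}\le\frac{\rho\|Ah\|^2}{m}\le\frac Cm\big(\|Ah\|_\Lambda^2+a^2MV\ln n\big).$$

None of the three events depends on $u$ or $\eta$. Inserting the smaller of (3.3) and (3.4) proves the theorem. ∎

### 3.2. Proof of Theorem 2.4

Throughout the proof, $N$ is large, and the constants in $O(\cdot)$ and $\asymp$ may depend on the fixed parameters. Put

$$\mu=\rho q^2,\qquad\kappa=\frac a5\ge\sigma,\qquad c_0=\frac1{10C_0C_1^2},\qquad p=\Big\lfloor\big(c_0aV\sqrt\mu/\varepsilon\big)^{1/2}\Big\rfloor,\qquad d=p^2.$$

Then $q\ge2$ and $d/N\to\infty$. The assumption $q\le q_*$ gives $dq^2\le c_0n$, so $pq\le N/2$. Moreover,

$$\frac{\varepsilon^2d}m=(1+o(1))\,c_0\,\frac q{q_*}\Big(\frac{a\varepsilon^2V}m\Big)^{2/3}.\tag{3.5}$$

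**Step 1: the operator.** Let $G=\{0,\dots,pq-1\}^2$ and $P=G+(N/2,0)$. Write $\bar u$ for the mean of $u$ on $P$.

Divide $G$ into $d$ blocks $Q$ of side $q$, and mark one pixel $k_Q$ in each. Let $G'$ be the set of unmarked pixels of $G$. Use the $q^2-1$ unmarked pixels $k\in Q$ to index the $q^2-1$ Haar vectors $\psi_k$ supported in $Q$. Define

$$Au=\kappa\sum_Q(u[k_Q]-\bar u)1_Q+\kappa\sum_{k\in G'}u[k]\psi_k+2\sigma\,u1_{\Omega\setminus G}.$$

On each block, this is an inverse Haar transform with an unnormalized low-pass vector. The coupling through $\bar u$ is needed only for part 2.

A row indexed by $G$ has absolute sum at most $\kappa(2+3\sum_{j\ge1}2^{-j})=a$. The other rows have sum $2\sigma\le a$. By orthogonality,

$$\|Au\|^2=\kappa^2q^2\sum_Q(u[k_Q]-\bar u)^2+\kappa^2\|u\|_{G'}^2+4\sigma^2\|u\|_{\Omega\setminus G}^2.$$

Since $dq^2\bar u^2\le\|u\|_P^2$ and $q\ge2$, we have

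$$\sum_Qu[k_Q]^2-\|u\|_P^2\ \le\ q^2\sum_Q(u[k_Q]-\bar u)^2\ \le\ 2q^2\sum_Qu[k_Q]^2+2\|u\|_P^2.$$

Therefore $\sigma\|u\|\le\|Au\|\le aq\|u\|$, as required.

**Step 2: the image.** Put

$$B=\frac{2^{-20}\varepsilon^2d}{\sigma^2M^2\rho},\qquad\ell=\Big\lceil\frac{C_1MB}V\Big\rceil.$$

We have $B/V\to\infty$. Also $B=O(n/\mu)$, so $B=o(n)$ and $B=o(V^2)$. It follows that $\ell\sim C_1MB/V$ and $\ell=o(\sqrt B)$.

Choose a square $Z$, disjoint from $G\cup P$, whose side is the largest multiple of $2\ell$ not exceeding $\sqrt B$. Then $|Z|\sim B$ and $\rho|Z|\asymp d$. Divide $Z$ into cells of side $2\ell$. Let $f=M$ on the left half of each cell, and $f=0$ elsewhere.

The support of $f$ consists of $|Z|/(2\ell^2)$ squares of side $\ell$. Lemma 2.1 gives $R(f)\le C_1M|Z|/(2\ell)\le V$. Note also that $Af=2\sigma f$.

Every image close to $f$ has a large penalty:

$$\|v-f\|_Z^2\le M^2|Z|/16\quad\Longrightarrow\quad R(v)\ge2c_0C_1V.\tag{3.6}$$

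Indeed, by the Cauchy–Schwarz inequality,

$$\ell\|\nabla v\|_1\ge\sum_{k\in\operatorname{supp}f}\big(v[k]-v[k+(\ell,0)]\big)\ge\frac{M|Z|}2-\sqrt{|Z|}\,\|v-f\|_Z\ge\frac{M|Z|}4.$$

Now (2.1) gives $R(v)\ge(1-o(1))V/(4C_0C_1)$, whereas $2c_0C_1=1/(5C_0C_1)$.

**Step 3: the good event.** By (3.1), except with probability exponentially small in $d$,

$$|\Lambda\cap G|\le2\mu d,\qquad|\Lambda\cap P|\le2\mu d,\qquad|\Lambda\cap Z|\le2\rho|Z|.\tag{3.7}$$

We may also assume that at least $d/2$ blocks contain at least $\mu/4$ samples each. Otherwise some union $S$ of at least $d/2$ blocks has $|S\cap\Lambda|<\rho|S|/4$. By (3.1), this has probability at most $2^de^{-\mu d/8}$.

Fix such a $\Lambda$. Let $D=\Lambda\cap(G\cup P)$, and let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the span of the vectors $1_{Q\cap\Lambda}$. Put

$$X_Q=\sum_{k\in Q\cap\Lambda}\xi[k],\qquad Y=\|Af\|_\Lambda^2+2\langle\xi,Af\rangle_\Lambda.$$

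Except with probability exponentially small in $d$, we have

$$\sum_Q(X_Q)_\pm\ge\frac{\varepsilon d\sqrt\mu}{16}\ \text{ for both signs},\qquad\Big|\sum_{k\in\Lambda\cap P}\xi[k]\Big|\le\frac{\varepsilon d\sqrt\mu}{64},\tag{3.8}$$

$$\|\xi\|_D^2\le8\varepsilon^2\mu d,\qquad\|\xi\|_{\Lambda\cap Z}^2\le4\varepsilon^2\rho|Z|,\qquad\|\Pi\xi\|^2\le2\varepsilon^2d,\tag{3.9}$$

$$Y\le2^{-15}\varepsilon^2d.\tag{3.10}$$

To check (3.8), note that $\sum_Q(X_Q)_\pm$ has mean at least $\varepsilon d\sqrt\mu/(4\sqrt{2\pi})>\varepsilon d\sqrt\mu/11$. All the sums in (3.8) are $\sqrt{2\mu d}$-Lipschitz functions of $\xi$, so Gaussian concentration applies. It also gives (3.9), which concerns Gaussian vectors of dimension at most $4\mu d$, $2\rho|Z|$ and $d$.

For (3.10), we have $Y\le2\|Af\|_\Lambda^2+\varepsilon^2X^2$ with $X$ standard normal. By (3.7), the first term is at most $16\sigma^2M^2\rho B=2^{-16}\varepsilon^2d$. The event $X^2>2^{-16}d$ has exponentially small probability.

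Since $d/N\to\infty$, the bounds (3.7)–(3.10) hold with probability at least $1-1/n$. They do not involve $\lambda$ or $\eta$, and the rest of the proof is deterministic.

**Step 4: proof of part 1.** We construct a cheap feasible image that contains none of the features of $f$. Let

$$t=\frac{\varepsilon}{32\kappa\sqrt\mu},\qquad z=t\sum_{Q:\,X_Q>0}1_{\{k_Q\}}.$$

Then $t\to0$ and $td\le c_0V$. Thus $z\in[0,M]^\Omega$ and $R(z)\le c_0C_1V$.

The image $Az$ equals $\kappa t$ on the blocks with $X_Q>0$ and vanishes elsewhere. In particular, its support is disjoint from that of $Af$. By (3.7), (3.8) and (3.10),

$$\|g-Az\|_\Lambda^2-\|\xi\|_\Lambda^2\le Y-2\kappa t\sum_Q(X_Q)_++2\kappa^2t^2\mu d\le\varepsilon^2d\,(2^{-15}-2^{-8}+2^{-9})<0.$$

Hence $z$ is feasible for every $\eta\ge\eta_\Lambda$, and every solution has $R(u)\le c_0C_1V$. By (3.6),

$$\frac1n\|u-f\|^2>\frac{M^2|Z|}{16n}\ge\frac{2^{-25}\varepsilon^2d}{\sigma^2m}.$$

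Together with (3.5), this proves part 1 with $c=2^{-26}c_0$.

**Step 5: proof of part 2.** Let $u\in[0,M]^\Omega$ and $h=u-f$. Suppose that $\|h\|^2\le c_2d$, where $c_2>0$ is a small constant depending only on the fixed parameters. We construct $v\in[0,M]^\Omega$ with a strictly smaller penalty and a strictly smaller residual. The idea is that the marked pixels cannot become negative, so negative block noise is left unfitted until the image is raised on $P$.

Set

$$u_0=u1_{\Omega\setminus Z},\qquad u_1=u1_{\Omega\setminus(Z\cup G\cup P)},\qquad w=M1_P+M\sum_{Q:\,X_Q\ge0}1_{\{k_Q\}},$$

and define

$$\theta=\frac t{10M},\qquad v=(1-\theta)u_0+\theta(u_1+w).$$

We have $0<\theta<1$, and $u_1$ and $w$ have disjoint supports. Hence $v\in[0,M]^\Omega$.

*The penalty decreases.* Since $|Z|\asymp d/\rho\ge d$, implication (3.6) applies to $u1_Z$ when $c_2$ is small. Lemma 2.1 therefore gives

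$$R(u_0)\le R(u)-2c_0C_1V+C_1M\sqrt{|Z|},$$

$$R(u_1)\le R(u_0)+C_1MN,\qquad R(w)\le C_1M(N+d).$$

Recall that $\sqrt{|Z|}=o(V)$, $tN=o(V)$ and $td\le c_0V$. Thus

$$R(v)\le R(u_0)+\frac{C_1t(2N+d)}{10}\le R(u)-\frac{19}{10}c_0C_1V+o(V)<R(u).$$

*The residual decreases.* The operator $A$ is block diagonal with respect to $Z$, $G\cup P$ and the remaining pixels. On the remaining pixels $v=u$, so the residual there is unchanged.

On $Z$ we have $v=0$. By (3.9) and (3.10), the squared residual there changes by

$$\|\xi+Af\|_{\Lambda\cap Z}^2-\|\xi-2\sigma h\|_{\Lambda\cap Z}^2\le Y+4\sigma\|\xi\|_{\Lambda\cap Z}\|h\|\le2^{-15}\varepsilon^2d+O(\sqrt d\,\|h\|).\tag{3.11}$$

On $G\cup P$ we have $u=h$ and $v=(1-\theta)u+\theta w$, and $g=\xi$ on $D$. Put $x=(Aw)|_D$ and $y=(Au)|_D$, and restrict $\xi$ to $D$. The squared residual on $D$ changes by

$$\begin{aligned}\Delta&=\|\xi-(1-\theta)y-\theta x\|^2-\|\xi-y\|^2\\&=\theta\big[2\langle\xi,y\rangle-(2-\theta)\|y\|^2+2(1-\theta)\langle x,y\rangle\big]-2\theta\langle\xi,x\rangle+\theta^2\|x\|^2.\end{aligned}\tag{3.12}$$

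The image $Aw$ equals $2\sigma M$ on $P$, equals $-\kappa M$ on the blocks with $X_Q<0$, and vanishes elsewhere. From (3.7), (3.8) and $\sigma\le\kappa$, we get

$$\langle\xi,x\rangle\ge\frac{\kappa M\varepsilon d\sqrt\mu}{32},\qquad\|x\|^2\le10\kappa^2M^2\mu d.$$

Since $\theta\kappa M=\varepsilon/(320\sqrt\mu)$, the last two terms of (3.12) sum to at most $-\varepsilon^2d/10240$.

To bound the bracket, write $y=y_1+y_2$ with $y_1=\kappa\sum_Qu[k_Q]1_{Q\cap\Lambda}$. The definition of $A$ gives

$$\|y_2\|\le\kappa\|\bar u1_G\|+\kappa\|u\|_{G'}+2\sigma\|u\|_P\le a\|h\|.$$

The vector $y_1$ is nonnegative and supported in $G$, where $x\le0$. Hence $\langle x,y\rangle\le\|x\|\|y_2\|$. Since $y_1$ lies in the range of $\Pi$, we also have

$$2\langle\xi,y\rangle-\|y\|^2=2\langle\Pi\xi,y\rangle-\|y\|^2+2\langle\xi-\Pi\xi,y_2\rangle\le\|\Pi\xi\|^2+2\|\xi\|_D\|y_2\|.$$

By (3.9), the bracket in (3.12) is at most $2\varepsilon^2d+O(\sqrt{\mu d}\,\|h\|)$. As $\theta=O(\mu^{-1/2})$ and $\mu\to\infty$,

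$$\Delta\le-\frac{\varepsilon^2d}{10240}+o(d)+O(\sqrt d\,\|h\|).$$

Adding (3.11), we obtain

$$\|g-Av\|_\Lambda^2-\|g-Au\|_\Lambda^2\le-\Big(\frac1{10240}-\frac1{32768}\Big)\varepsilon^2d+o(d)+O(\sqrt{c_2}\,d).$$

This is negative when $c_2$ is small and $N$ is large.

Thus, whenever $u$ is feasible for (1.2), so is $v$, and $R(v)<R(u)$. Every solution, for every $\eta$, therefore satisfies $\|u-f\|^2>c_2d$. Since $d/n=\rho d/m$, part 2 follows from (3.5). ∎

**Remark 3.3.** The competitor in Step 5 strictly improves both objectives. Part 2 therefore also holds for the penalized form of (1.2), with any parameter, and for least squares over $[0,M]^\Omega$ under any bound on $R$.

## 4. Conclusion

For Gaussian white noise and a fixed sampling density, the wavelet frame model is consistent under the hypotheses of [3]. When $a\ge5\sigma$, its worst-case error has the exact order $n^{-s/3}$, and tuning the tolerance cannot improve this order. A bound on $\sigma_{\max}(A)$ does improve it, by the amount given in Corollary 2.6.

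Two questions remain open. For tolerances below the empirical noise level, our lower bound carries an extra factor $\rho$, so the optimally tuned rate as $\rho\to0$ is not determined. For operators with bounded $\sigma_{\max}(A)$, we have found the exponent but not the exact logarithmic factor.
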